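# OPTIMAL VALUES AND OPTIMAL SOLUTIONS ALONG STABLE ANALYTIC PATHS

Claude

*Autonomous unpublished manuscript*

**Summary.** We study models whose objective and constraints are real analytic, and convex in the decision variable. The input moves along a one-sided analytic path on which the feasible set is lower semicontinuous, and the initial optimal set is nonempty and bounded. No constraint qualification is assumed. We determine all germs of optimal value functions in this setting: they are exactly the convergent Puiseux series whose characteristic coefficients are all negative. Some optimal solution expands in the same root of the path parameter as the optimal value, so it is analytic whenever the value is. Every feasible point continues to an analytic feasible path, which gives a marginal value formula on every such path of inputs.

*Keywords:* Region of stability, stable path, analytic convex model, Puiseux series, Lagrange multipliers, marginal value.

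## 1. INTRODUCTION

Let a decision $x\in R^n$ be chosen, for a given input $\theta\in I\subset R^p$, by solving

$$(P,\theta)\qquad \operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le 0,\quad i\in\mathscr P=\{1,\dots,m\}.$$

We call $(P,\theta)$ an *analytic convex model* if $f^0,\dots,f^m$ are real analytic on $R^n\times\Omega$, for an open set $\Omega\supset I$, and convex in $x$ for every $\theta\in I$.

The notation is that of Huang and Zlobec [13]. Thus $F(\theta)$, $\tilde F(\theta)$ and $\tilde f(\theta)$ are the feasible set, the optimal set and the optimal value. The constraints that vanish identically on $F(\theta)$ are indexed by $\mathscr P^=(\theta)$, the others by $\mathscr P^<(\theta)$, and

$$F^=(\theta)=\{x: f^i(x,\theta)=0,\ i\in\mathscr P^=(\theta)\},\qquad L^<(x,u;\theta)=f^0(x,\theta)+\sum_{i\in\mathscr P^<(\theta)}u_if^i(x,\theta).$$

The set $U^<(\theta)$ of *restricted Lagrange multipliers* consists of all $u\ge0$ such that $L^<(\cdot,u;\theta)\ge\tilde f(\theta)$ on $F^=(\theta)$.

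The objective is *realistic* at $\theta^*$ if $\tilde F(\theta^*)$ is nonempty and bounded. By a *region of stability* at $\theta^*$ we mean a set relative to which $F$ is lower semicontinuous at $\theta^*$. On such a region, for a realistic objective, the optimal sets are nonempty and uniformly bounded near $\theta^*$, and their limit points belong to $\tilde F(\theta^*)$. (See [18].)

Input optimization moves $\theta$ along paths inside these regions, so it needs to know how the output responds. In [13] the response of the optimal value is found to first order on particular regions. The assumptions there include a unique saddle point, an index condition and lower semicontinuity of $F^=$. For analytic convex models we shall describe the possible responses to all orders, with stability in place of these assumptions.

**1.1. Definition.** An *analytic path* from $\theta^*$ is a mapping $\theta(t)$, analytic at $t=0$, with $\theta(0)=\theta^*$ and $\theta(t)\in I$ for small $t\ge0$. It is *stable* if $t\mapsto F(\theta(t))$, $t\ge0$, is lower semicontinuous at $0$. ■

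**1.2. Definition.** A *Puiseux series* is a convergent real power series in $t^{1/q}$, for some positive integer $q$. An exponent that occurs in it is *characteristic* if it does not belong to the additive group generated by $1$ and the smaller exponents that occur. The corresponding coefficient is a *characteristic coefficient*. ■

For an analytic convex model with a realistic objective, we prove the following on every stable analytic path, for small $t\ge0$.

* Every point of $F(\theta^*)$ continues to a feasible path that is analytic in $t$.
* If the optimal value is analytic in $t^{1/q}$, then so is some optimal solution. The case $q=1$ is included.
* The optimal value is a Puiseux series whose characteristic coefficients are all negative.

Conversely, every Puiseux series with negative characteristic coefficients is the optimal value of such a model on such a path. For instance, $-t^{1/3}+t^{2/3}$ occurs, while $t^{3/2}$ and $-t^{1/2}+t^{2/3}$ do not, whatever the number of variables and constraints.

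The existence of Puiseux expansions is known and does not require convexity. (See [3, 7].) Fractional powers are known to be absent in linear models [14], and under linear independence, strict complementarity and second-order sufficiency [9]. Linear estimates of the distance to a perturbed feasible set are usually derived from constraint qualifications [11, 17], and weaker second-order conditions give square-root estimates [2, 10]. Negative fractional terms have been observed in particular problems: in programs without multipliers [6, Chapter 4] and in Kiselman's work on sums of convex sets [15]. To our knowledge, the three statements above and the converse are new. The second is an analogue of Rellich's theorem [16], in which symmetry of a matrix excludes fractional powers from its eigenvalues.

Section 2 contains the basic lemma and the construction of feasible paths. The mapping $F^=$ is treated in Section 3, and optimal solutions and multipliers in Section 4. Optimal value functions are characterized in Section 5, and marginal values are computed in Section 6. Section 7 shows by examples that the hypotheses are needed.

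## 2. ANALYTIC FEASIBLE PATHS

Fix an analytic path and write $f^i(x,t)$, $F(t)$, etc., for the objects at $\theta(t)$. Statements about functions of $t$ are meant for all sufficiently small $t\ge0$, or $t>0$ where indicated.

Let $\mathscr O_q$ be the ring of convergent real power series in $t^{1/q}$. An *arc* is a vector of Puiseux series. It is *feasible* if $x(t)\in F(t)$, and *analytic* if it belongs to $\mathscr O_1^n$. Let $E_q$ be the operation that keeps the terms with exponents in $\frac1q Z$ and deletes the others. It is $\mathscr O_q$-linear.

We use two classical results.

**(S) Curve selection** [5, 8]. *Let $A$ be a bounded subanalytic set. If $(x^*,0)$ is a limit of points $(x,t)\in A$ with $t>0$, then there is an arc $x$ with $x(0)=x^*$ and $(x(t),t)\in A$ for $t>0$.*

Sets described by analytic equations and inequalities, logical connectives and quantifiers, with all variables in compact boxes, are subanalytic. This covers nearest feasible points and optimal solutions within a given box. Indeed, by convexity they need only be compared with the feasible points of a larger box.

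**(A) Artin's theorem** [1]. *If a formal power series $\hat x(t)$ solves finitely many equations $g(x,t)=0$ that are analytic near $(\hat x(0),0)$, then for every $k$ there is a convergent solution equal to $\hat x$ modulo $t^k$.*

The following lemma says that the fractional part of a feasible arc can always be shrunk.

**2.1. Lemma.** *Let $x$ be a feasible arc of an analytic convex model, and let $q$ be a positive integer. Put $a=E_qx$ and $z=x-a$. Then $a+\lambda z$ is a feasible arc for every real $\lambda\in(0,1)$.*

Proof. Fix $i\in\mathscr P$ and a multiple $Q$ of $q$ with $x\in\mathscr O_Q^n$. The function

$$\varphi(s,t)=f^i(a(t)+sz(t),t)$$

is analytic in $(s,t^{1/Q})$ near $[0,1]\times\{0\}$. If it vanishes identically, the $i$-th constraint holds along $a+\lambda z$. Otherwise

$$\varphi(s,t)=t^\gamma\big(\psi(s)+O(t^{1/Q})\big),$$

where $\psi$ is analytic and not identically zero. Being a limit of convex functions, $\psi$ is convex. Feasibility of $x$ gives $\psi(1)\le0$.

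The numbers $\psi(0)$ and $\psi'(0)$ are the coefficients of $t^\gamma$ in

$$f^i(a(t),t)\qquad\text{and}\qquad \nabla_xf^i(a(t),t)\,z(t),$$

respectively. All exponents of the first series lie in $\frac1qZ$, and no exponent of the second does. If $\gamma\notin\frac1qZ$, then $\psi(0)=0$. If $\gamma\in\frac1qZ$, then $\psi'(0)=0$, so $\psi$ is nondecreasing on $[0,1]$ and $\psi(0)\le\psi(1)\le0$.

In both cases $\psi\le0$ on $[0,1]$ by convexity. If $\psi(\lambda)=0$, the convex function $\psi$ would attain its maximum at an interior point and would vanish on $[0,1]$. This is excluded. Hence $\psi(\lambda)<0$, and $\varphi(\lambda,t)<0$ for small $t>0$. ■

The lemma fails for $\lambda=0$: the arc $t^{1/2}$ satisfies $t-x\le0$, but $E_1t^{1/2}=0$ does not. An analytic arc must therefore be built term by term.

**2.2. Theorem.** *Consider an analytic convex model along an analytic path. If $x^*$ is a limit of points $x^k\in F(t_k)$, where $t_k>0$ and $t_k\to0$, then there is an analytic feasible arc with $x(0)=x^*$. In particular, the path is stable if and only if an analytic feasible arc starts from every point of $F(\theta^*)$.*

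Proof. We construct polynomials $p_k(t)=x^*+b_1t+\dots+b_kt^k$ such that

$$\operatorname{dist}(p_k(t),F(t))=o(t^k).\tag{2.1}$$

For $k=0$ this follows from (S). Suppose $p_k$ is found, and let $x(t)$ be the point of $F(t)$ nearest to $p_k(t)$. This point is unique and tends to $x^*$, so $x$ is an arc by (S).

Assume that $x-p_k$ is nonzero and that its leading exponent $\gamma$ is not an integer. Put $a=E_1x$ and $z=x-a$. Then $a-p_k=o(t^\gamma)$, and $z$ has the same leading term as $x-p_k$. Consequently

$$\frac{\|a+\frac12z-p_k\|}{\|x-p_k\|}\to\frac12 .$$

Since $a+\frac12z$ is feasible by Lemma 2.1, this contradicts the choice of $x$.

So either $x=p_k$, or the leading exponent of $x-p_k$ is an integer, which exceeds $k$ by (2.1). In both cases $x-p_k=b_{k+1}t^{k+1}+o(t^{k+1})$ for some vector $b_{k+1}$. This defines $p_{k+1}$.

Let $\hat x=x^*+\sum_k b_kt^k$, a formal series. For every $i\in\mathscr P$ and every $k$, the series $f^i(\hat x(t),t)$ agrees with $f^i(p_k(t),t)$ modulo $t^{k+1}$. By (2.1), $f^i(p_k(t),t)\le o(t^k)$. Hence $f^i(\hat x(t),t)$ either is zero or has a negative leading coefficient.

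Apply (A) to the constraints of the first kind. Take the order of approximation so high that the leading terms of the other constraints are unchanged. The resulting convergent series is a feasible arc starting from $x^*$. The last assertion now follows from the definition of lower semicontinuity. ■

Along a stable analytic path, therefore, $\operatorname{dist}(x^*,F(t))=O(t)$ for every $x^*\in F(\theta^*)$. A process that can follow the input continuously can also follow it with bounded speed:

**2.3. Corollary.** *Consider an analytic convex model and an analytic mapping $\theta:[0,1]\to I$. Suppose that $t\mapsto F(\theta(t))$ has nonempty values and is lower semicontinuous on $[0,1]$. Then any $x^0\in F(\theta(0))$ and $x^1\in F(\theta(1))$ are joined by a Lipschitz, piecewise analytic feasible trajectory.*

Proof. At each $t_0\in[0,1]$ choose a feasible point, taking $x^0$ and $x^1$ at the ends. Theorem 2.2, applied on each side of $t_0$, gives a trajectory of the required kind through this point on a relatively open interval. We may assume that the interval contains $0$ or $1$ only when $t_0$ is that endpoint. Take a finite subcover and combine the trajectories by a piecewise linear partition of unity. The result is feasible because the feasible sets are convex. ■

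**2.4. Example.** Take the single constraint

$$f^1=(x-\theta)^4-\theta(x-\theta)\le0,\qquad\theta\ge0,$$

at $\theta^*=0$. Here $F(\theta)=[\theta,\ \theta+\theta^{1/3}]$. The path $\theta(t)=t$ is stable, although the regions $Z$, $R_2$ and $R_4$ of [13] all reduce to $\{\theta^*\}$. The feasible set grows at a fractional rate, but it recedes from $F(\theta^*)=\{0\}$ at an integer rate. ■

## 3. THE MAPPING $F^=$

For analytic constraints, $F^=(\theta)$ is the affine hull of $F(\theta)$ whenever the latter is nonempty. (Compare [4].) Indeed, an analytic function that vanishes on a convex set vanishes on its affine hull. Conversely, let $y\in F^=(\theta)$, and take a feasible point at which all constraints from $\mathscr P^<(\theta)$ are strict. An initial part of the segment from this point to $y$ is feasible, so $y$ lies in the affine hull.

We now show that this affine space moves analytically.

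**3.1. Theorem.** *Under the assumptions of Theorem 2.2, the set $\mathscr P^=(t)$ is constant for small $t>0$. There are an analytic feasible arc $x$ with $x(0)=x^*$, an integer $d\ge0$, and an analytic $n\times d$ matrix $M(t)$ with $\operatorname{rank}M(0)=d$, such that*

$$F^=(t)=x(t)+M(t)R^d\qquad\text{for small }t>0.\tag{3.1}$$

Proof. Take a feasible arc $x^0$ starting from $x^*$. Let $J$ be the set of indices that belong to $\mathscr P^<(t)$ for arbitrarily small $t>0$.

For $i\in J$, a point of $F(t)$ with $f^i<0$ can be moved arbitrarily close to $x^0(t)$ without losing strictness. So (S) gives a feasible arc from $x^*$ along which $f^i<0$ for $t>0$. Along the average of these arcs,

$$f^i\le-t^N,\qquad i\in J,\tag{3.2}$$

for some positive integer $N$. Hence $\mathscr P^<(t)=J$ for small $t>0$. Theorem 2.2, with $f^i+t^N$ in place of $f^i$ for $i\in J$, gives an analytic feasible arc $x$ from $x^*$ that satisfies (3.2).

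Let $V$ be the set of arcs $h$ such that $x(t)+h(t)\in F^=(t)$ for $t>0$. It is closed under addition and under multiplication by Puiseux series. Also, an arc $h$ belongs to $V$ if $th$ does.

If $h\in V$, then $x+t^{N+1}h$ is feasible by (3.2). By Lemma 2.1, so is $x+\frac12t^{N+1}(h+E_1h)$. Hence $E_1h\in V$. Now write

$$h=\sum_{j=0}^{Q-1}t^{j/Q}h_j,\qquad h_j\in\mathscr O_1^n .$$

Since $th_j=E_1(t^{1-j/Q}h)$, every $h_j$ belongs to $V_1=V\cap\mathscr O_1^n$.

The ring $\mathscr O_1$ is a principal ideal domain, and $\mathscr O_1^n/V_1$ has no torsion. So $V_1$ is a free direct summand of $\mathscr O_1^n$. Let the columns of $M$ be a basis of $V_1$. Then $M(0)$ has full column rank, and the inclusion $\supset$ in (3.1) holds.

Suppose the other inclusion fails for arbitrarily small $t>0$. For these $t$, the set $F(t)$ has points outside $x(t)+M(t)R^d$, and they can be taken arbitrarily close to $x(t)$. By (S) there is a feasible arc $y$ that stays outside for $t>0$. But $y-x\in V$, so $y-x$ is a combination of the columns of $M$, a contradiction. ■

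## 4. OPTIMAL SOLUTIONS AND LAGRANGE MULTIPLIERS

In general an optimal solution can be more ramified than the optimal value. For example, $(x^3-t)^2$ has minimum value $0$ and minimizer $t^{1/3}$. Convexity rules this out.

**4.1. Theorem.** *Consider an analytic convex model with a realistic objective at $\theta^*$, along a stable analytic path. Then $\tilde f$ is a Puiseux series. Let $q$ be the least integer with $\tilde f\in\mathscr O_q$.*

*(i) Every limit of optimal solutions $x^k\in\tilde F(t_k)$, where $t_k>0$ and $t_k\to0$, is the starting point of an arc $\tilde x\in\mathscr O_q^n$ with $\tilde x(t)\in\tilde F(t)$.*

*(ii) There are multipliers $u(t)\in U^<(t)$, $t>0$, whose components belong to $t^{-K}\mathscr O_q$ for some integer $K$.*

*In particular, the optimal value is analytic if and only if there is an analytic arc of optimal solutions.*

Proof. The optimal sets are nonempty and uniformly bounded, with limit points in $\tilde F(\theta^*)$. So (S) gives an arc of optimal solutions, and substituting it in $f^0$ shows that $\tilde f$ is a Puiseux series.

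(i) Put $t=\tau^q$. The optimal set is the feasible set of the system

$$f^0(x,\tau^q)-\tilde f(\tau^q)\le0,\qquad f^i(x,\tau^q)\le0,\quad i\in\mathscr P .$$

These constraints are analytic in $(x,\tau)$ and convex in $x$ for $\tau\ge0$. Apply Theorem 2.2 with $\tau$ as the input.

(ii) For $t>0$ the program amounts to minimizing over the affine space (3.1), subject to the constraints from $\mathscr P^<(t)$. These satisfy Slater's condition on that space. Hence $U^<(t)$ is nonempty, and it is the solution set of

$$u\ge0,\qquad u_if^i(\tilde x(t),t)=0,\quad i\in\mathscr P^<(t),\qquad \nabla_xL^<(\tilde x(t),u;t)\,M(t)=0 .$$

This is a linear system in $u$ with coefficients in $\mathscr O_q$. For each $t>0$ it has a basic solution, given by Cramer's rule. One of the finitely many choices of basis works for a sequence of values $t\to0$. A nonzero element of $\mathscr O_q$ has constant sign for small $t>0$, so the same choice works for all small $t>0$. The components of this solution are quotients of elements of $\mathscr O_q$. ■

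If there are no constraints and $\theta^*$ is interior to $I$, the analytic case is two-sided. Indeed, the identity $\nabla_xf^0(\tilde x(t),t)=0$ continues to $t<0$, so the analytic arc $\tilde x$ is optimal there as well.

## 5. A CHARACTERIZATION OF OPTIMAL VALUE FUNCTIONS

Lemma 2.1 will give the restriction on optimal values at once. To show that it is the only restriction, we need convex constraints whose coefficients contain only integer powers of $t$, but whose boundaries pass through a prescribed fractional arc.

**5.1. Lemma.** *Let $\beta_1,\dots,\beta_j$ be rational numbers which, together with $1$, generate the group $\frac1qZ$. Let $\eta\in\mathscr O_q^j$ with $\eta(0)=(1,\dots,1)$. Then there is a polynomial $H$ in $x_1,\dots,x_j$, with coefficients in $t^{-K}\mathscr O_1$ for some integer $K$, which is convex on $R^j$ for small $t>0$ and has the following property. In the variables $y_i=t^{-\beta_i}x_i$,*

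$$H=0\quad\text{and}\quad\frac{\partial H}{\partial y_i}=2q+o(1),\quad i=1,\dots,j,\qquad\text{at }y=\eta(t).$$

Proof. For $\nu=1,\dots,q$ choose an integer vector $e(\nu)$ such that

$$\frac\nu q-\sum_ie_i(\nu)\beta_i\in Z .$$

Adding multiples of $q$, we may assume that all $e_i(\nu)\ge2q$. Let $D$ be the largest degree of the monomials $y^{e(\nu)}$. Put $S=y_1^{2q}+\dots+y_j^{2q}$ and

$$H=S-j+tS^{2qD+1}+\sum_{\nu=1}^qa_\nu(t)\,t^{\nu/q}y^{e(\nu)},\tag{5.1}$$

where $a_\nu\in\mathscr O_1$ are to be chosen. When $H$ is written in the variables $x_i$, only integer powers of $t$ appear.

The elements of $\mathscr O_q$ that vanish at $0$ form a free $\mathscr O_1$-module with basis $t^{\nu/q}$, $\nu=1,\dots,q$. Express the elements $t^{\nu/q}\eta^{e(\nu)}$ in this basis. Since $\eta^{e(\nu)}=1+o(1)$, the resulting matrix is, at $t=0$, triangular with unit diagonal. So these elements also form a basis. The value of $S-j+tS^{2qD+1}$ at $y=\eta(t)$ belongs to the module. We can therefore choose the $a_\nu$ so that $H=0$ at $y=\eta(t)$. The claim about the derivatives is clear from (5.1).

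It remains to prove convexity, which we do in the variables $y$. For $\xi\in R^j$ put $W=\sum_iy_i^{2q-2}\xi_i^2$. Then

$$\xi^T\nabla^2\big(S+tS^{2qD+1}\big)\xi\ge(1+tS^{2qD})\,W.$$

Let $e=e(\nu)$, and suppose that no $y_i$ is zero. We have

$$\xi^T\nabla^2(y^e)\,\xi=y^e\Big[\Big(\sum_i\frac{e_i\xi_i}{y_i}\Big)^2-\sum_i\frac{e_i\xi_i^2}{y_i^2}\Big].$$

Since $e_i\ge2q$ and $|y_i|\le\max\{1,S\}$ for all $i$, it follows that

$$|\xi^T\nabla^2(y^e)\,\xi|\le D^2\sum_i\frac{|y^e|}{y_i^2}\,\xi_i^2\le D^2\max\{1,S\}^D\,W .$$

By continuity the final bound holds for every $y$. Moreover, for $0<t\le1$,

$$t^{1/q}\max\{1,S\}^D=t^{1/(2q)}\big(t\max\{1,S\}^{2qD}\big)^{1/(2q)}\le t^{1/(2q)}(1+tS^{2qD}).$$

Hence, with a constant $C$ independent of $y$, $\xi$ and small $t$,

$$\xi^T\nabla^2H\,\xi\ge\big(1-Ct^{1/(2q)}\big)(1+tS^{2qD})\,W .$$

The right-hand side is nonnegative for small $t>0$. ■

**5.2. Theorem.** *For a function $v(t)$, defined for small $t\ge0$, the following statements are equivalent.*

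*(a) For small $t\ge0$, $v$ is the optimal value of an analytic convex model with a realistic objective, along a stable analytic path.*

*(b) $v$ is a Puiseux series and, for each positive integer $q$, $v(t)\le E_qv(t)$ for small $t\ge0$.*

*(c) $v$ is a Puiseux series and all its characteristic coefficients are negative.*

*In (a) one can take $\theta(t)=t$, an objective that is affine in $x$, and constraints that are polynomials in $x$.*

Proof. (a) ⇒ (b). Let $\tilde x$ be an optimal arc, as in Theorem 4.1. Adjoin a variable $x_0$ and the constraint $f^0(x,t)-x_0\le0$. Then $(\tilde x,v)$ is a feasible arc of the enlarged system. Lemma 2.1 with $\lambda=\frac12$ gives a feasible arc with $x_0=\frac12(v+E_qv)$. Every feasible point satisfies $x_0\ge v$, so $E_qv\ge v$.

(b) ⇒ (c). Let $\beta$ be a characteristic exponent. Let $\frac1qZ$ be the group generated by $1$ and the smaller exponents of $v$. The term with exponent $\beta$ is then the leading term of $v-E_qv$, so its coefficient is negative.

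(c) ⇒ (a). If $v$ has no characteristic exponent, then it is analytic, and we minimize $v(\theta)$ subject to $x^2\le\theta$.

Otherwise let $\beta_1<\dots<\beta_g$ be the characteristic exponents, and let $-c_1,\dots,-c_g$ be their coefficients, so that $c_j>0$. Let $\frac1{q_j}Z$ be the group generated by $1,\beta_1,\dots,\beta_j$. It contains every exponent of $v$ below $\beta_{j+1}$, where $\beta_{g+1}=\infty$. Collecting the terms with exponents in each interval $[\beta_j,\beta_{j+1})$, we write

$$v(t)=r(t)-\sum_{j=1}^gc_jt^{\beta_j}\eta_j(t).$$

Here $r$ is a polynomial, $\eta_j\in\mathscr O_{q_j}$ and $\eta_j(0)=1$.

For each $j$, let $H_j(x_1,\dots,x_j,t)$ be given by Lemma 5.1 for $\beta_1,\dots,\beta_j$ and $(\eta_1,\dots,\eta_j)$. Choose $K$ so large that every $t^KH_j$ has analytic coefficients that vanish at $t=0$. For small $\varepsilon>0$ and $I=[0,\varepsilon]$, the model

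$$\begin{aligned}\operatorname*{Min}_{(x)}\quad&r(\theta)-c_1x_1-\dots-c_gx_g\\ \text{s.t.}\quad&\theta^KH_j(x_1,\dots,x_j,\theta)\le0,\quad j=1,\dots,g,\\ &x_1^{2q_g}+\dots+x_g^{2q_g}-\theta\le0\end{aligned}$$

is an analytic convex model. Take $\theta(t)=t$ and $\tilde x_j(t)=t^{\beta_j}\eta_j(t)$.

The first $g$ constraints vanish at $\tilde x(t)$. The last one holds because $\beta_j\ge1/q_g$, so that $\tilde x_j^{2q_g}=O(t^2)$. Further, $F(0)=\{0\}$ and $\tilde x(t)\to0$. Hence the path is stable and the objective is realistic.

For $t>0$, the Kuhn–Tucker equations at $\tilde x(t)$ for the constraints $H_j\le0$, written in the variables $y$, are

$$\sum_{j=i}^g\mu_j\frac{\partial H_j}{\partial y_i}=c_it^{\beta_i},\qquad i=1,\dots,g.$$

This system is triangular, and its coefficients tend to $2q_j$. Solve it for $i=g,g-1,\dots,1$. Since the exponents $\beta_i$ increase, we obtain

$$\mu_i=\Big(\frac{c_i}{2q_i}+o(1)\Big)t^{\beta_i}>0 .$$

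By convexity $\tilde x(t)$ is optimal, and the optimal value is $v(t)$. At $t=0$ the optimal value is $r(0)=v(0)$. ■

**5.3. Example.** Minimizing $x^2-x$ subject to $x^6\le t^2$ gives $\tilde f=-t^{1/3}+t^{2/3}$. The positive term is permitted because $2/3$ is not characteristic here. In $-t^{1/2}+t^{2/3}$ the same term is characteristic, so this series never occurs. The unconstrained problem studied by Kiselman [15],

$$\min_x\Big\{\frac{x^4}4+\frac{(t-x)^6}6\Big\}=\frac{t^6}6-\frac34t^{20/3}+\dots,$$

shows the sign rule at a high order. ■

## 6. THE MARGINAL VALUE FORMULA

The *marginal value* along the path is

$$\tilde f'(0+)=\lim_{t\downarrow0}\frac{\tilde f(\theta(t))-\tilde f(\theta^*)}t .$$

When $\theta'(0)\neq0$, this is $\|\theta'(0)\|$ times the limit studied in [13, Section 6].

**6.1. Theorem.** *Consider an analytic convex model with a realistic objective at $\theta^*$, along a stable analytic path. Then the marginal value exists in $[-\infty,\infty)$, and*

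$$\tilde f'(0+)=\inf\big\{\nabla_xf^0(x(0),\theta^*)\,x'(0)+\nabla_\theta f^0(x(0),\theta^*)\,\theta'(0)\big\},\tag{6.1}$$

*where the infimum is over the analytic feasible arcs with $x(0)\in\tilde F(\theta^*)$. The infimum is attained when it is finite.*

*If $\theta^*$ is a locally optimal input on the path, then either $\tilde f$ is constant for small $t$, or $\tilde f(t)-\tilde f(0)\sim ct^k$ with $c>0$ and a positive integer $k$.*

Proof. Since $\tilde f$ is a Puiseux series, the limit $\mu=\tilde f'(0+)$ exists in $[-\infty,\infty]$. Every arc admitted in (6.1) satisfies $\tilde f(t)\le f^0(x(t),t)$, with equality at $t=0$. This proves the inequality $\le$. Such arcs exist by Theorem 2.2, so $\mu<\infty$.

Let $b\ge\mu$ be a real number. For some $C$,

$$\tilde f(t)\le\tilde f(0)+bt+Ct^2 .$$

This is obvious if $b>\mu$, and it follows from $\tilde f\le E_1\tilde f$ if $b=\mu$. Adjoin the constraint $f^0(x,t)\le\tilde f(0)+bt+Ct^2$, and apply Theorem 2.2 at a limit point of optimal solutions. We obtain an admissible arc for which the expression in (6.1) is at most $b$. This proves the formula and the attainment.

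Finally, if the leading exponent of $\tilde f(t)-\tilde f(0)$ is not an integer, then it is characteristic. Its coefficient is negative by Theorem 5.2, so $\theta^*$ is not locally optimal. ■

On the set $R_1(\theta^*)=\{\theta\in I:\mathscr P^=(\theta)=\mathscr P^=(\theta^*)\}$ the formula can be written with the restricted Lagrangian.

**6.2. Corollary.** *In addition to the assumptions of Theorem 6.1, let the path lie in $R_1(\theta^*)$. Take $x(t)$ and $M(t)$ from Theorem 3.1. Then (3.1) holds also at $t=0$. For $y=x(0)+M(0)\zeta$ put $w(y)=x'(0)+M'(0)\zeta$. Then*

$$\tilde f'(0+)=\min_{y\in\tilde F(\theta^*)}\ \max_{u\in U^<(\theta^*)}\big[\nabla_\theta L^<(y,u;\theta^*)\,\theta'(0)+\nabla_xL^<(y,u;\theta^*)\,w(y)\big].$$

Proof. Let $A=x(0)+M(0)R^d$. Since the path is stable and $M(0)$ has full column rank, $A$ contains $F(\theta^*)$, and hence its affine hull $F^=(\theta^*)$. For $i\in\mathscr P^=(\theta^*)$ the identity $f^i(x(t)+M(t)\zeta,t)=0$ holds for $t>0$, and therefore at $t=0$. So $A=F^=(\theta^*)$.

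Substitute $x(t)+M(t)\zeta$ for the decision variable and delete these constraints. The resulting convex program in $\zeta$ has the same optimal value and has analytic data. At $t=0$ it satisfies Slater's condition, its optimal set is nonempty and bounded, and its multiplier set is $U^<(\theta^*)$.

For such a program, Gol'shtein's theorem [12; see also 6] applies. It states that the right derivative of the optimal value is the minimum over optimal solutions, of the maximum over multipliers, of the $t$-derivative of the Lagrangian. This is the stated expression. ■

The vector $w(y)$ is a velocity of $F^=$. If also $F(\theta(t))\subset F^=(\theta^*)$, as on the region $R_6(\theta^*)$ of [13], then $F^=$ does not move and the second term vanishes. For a unique saddle point one then recovers the formula of Huang and Zlobec. In general the second term is needed. When $x$ is minimized subject to $(x-\theta)^2\le0$, it accounts for the whole marginal value.

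## 7. COMPARISON WITH OTHER CLASSES OF MODELS

In the first three examples we minimize $x$ along $\theta=t\ge0$. In each of them the feasible sets are convex and the path is stable. Yet the optimal value has a positive characteristic coefficient, and no analytic feasible arc starts from $x^*=0$.

**7.1. Example (quasi-convex constraints).** The constraint $\theta-x^3\le0$ gives $F(\theta)=[\theta^{1/3},\infty)$. So the functions must be convex, and not only their level sets. ■

**7.2. Example (smooth data).** The constraints $-x\le0$ and $e^{-1/\theta}(\theta^{1/2}-x)\le0$, the second extended by zero to $\theta\le0$, are affine in $x$ and of class $C^\infty$. They give $F(\theta)=[\theta^{1/2},\infty)$. ■

**7.3. Example (conic constraints).** The same feasible sets result from requiring that

$$\begin{bmatrix}x&\theta\\ \theta&\theta x\end{bmatrix}$$

be positive semidefinite. Thus semidefinite models, even of order two, have optimal value functions that no analytic convex model has on a stable path with a realistic objective. ■

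The last example explains why the results concern one-sided paths.

**7.4. Example (two sides, two inputs).** Minimizing $x^2$ subject to $x\ge\theta$ and $x\ge-\theta$ gives $\tilde f=\theta^2$ and $\tilde x=|\theta|$. So the analytic arcs on the two sides of $\theta^*$ need not continue each other. With two inputs, the constraints

$$(\theta_1^2+\theta_2^2)\,x=\theta_1^3,\qquad x^2\le\theta_1^2$$

determine the single feasible point $\theta_1^3/(\theta_1^2+\theta_2^2)$, extended by $0$ at the origin. It is analytic along every analytic path, but it is not differentiable at the origin. ■
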